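# A sharp dimension threshold for learning sparse black-box functions by maximum likelihood Matérn kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influential variables of a black-box function are often read from the maximum likelihood correlation lengths of a kriging model. We determine how many inactive variables such a fit tolerates. We observe, without noise, $n$ values at independent uniform points in dimension $D$. The function is smooth, depends on a fixed number $d$ of variables, and satisfies a non-polynomiality condition in each of them. The kernel is the radial Matérn kernel of non-integer smoothness $\nu>1$, with one length per variable, searched in a quasi-polynomial range. When the variance is estimated freely, there is a sharp transition at $D=n^{3/2+\nu/d}$. Below this exponent, every maximizer of the likelihood separates the active variables from the others and gives a consistent predictor. Above it, every maximizer gives an inconsistent predictor. When the variance is fixed or bounded, selection and prediction remain consistent for $\log D\le n^\kappa$, for any $\kappa<\min(1,1/\nu+2/d)$. No sparsity penalty is used.

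**Key words.** Variable selection, Automatic relevance determination, Maximum likelihood, High dimension, Phase transition

**AMS subject classifications.** 62G20, 62K99, 60G15

## 1. Introduction.

A numerical simulator may have many inputs, few of which matter. A common way to find them is to fit a Gaussian process with one correlation length per input, and to set aside the inputs whose estimated lengths are large. This is Automatic Relevance Determination (ARD). It is the "split" step of the *Split-and-Doubt* algorithm of Ben Salem, Bachoc, Roustant, Gamboa and Tomaso [2], which is aimed at $d$ active variables among $D\gg d$.

The justification given in [2] concerns a fixed design. If two design points differ only in an inactive coordinate, the likelihood diverges as the corresponding length tends to infinity. A random design has no such pair. Moreover, when $D$ exceeds the number $n$ of runs, there are more lengths than observations. So the practical question remains: with $n$ runs, how large can $D$ be?

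For deterministic functions, maximum likelihood (ML) has been studied for the variance [12], for the smoothness [11], and for a single length [13, 15]. Consistent selection in high dimension is known for purpose-built procedures [6] and for Gaussian process priors with an explicit selection mechanism [9]. Jordan, Liu and Ruan [10] found sparsity without a penalty for other kernel objectives. For plain ARD, Cai's survey [3] lists selection consistency as open. The evidence points both ways. Standard Gaussian processes can perform well in high-dimensional optimization [8]. However, ARD can overfit [16], and for radial kernels its likelihood has exactly flat directions once $D>n(n-1)/2$ [17].

We answer the question for random designs, the radial Matérn kernel and the functions of Assumption 1 below. With a free variance, the critical number of runs is $D^{2d/(3d+2\nu)}$, and we prove both sides of this threshold. With a fixed or bounded variance, $(\log D)^{\nu}$ runs suffice. Thus the treatment of one scalar parameter decides between a polynomial and a polylogarithmic cost.

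Section 2 fixes the setting and Section 3 states the theorems. Section 4 describes the likelihood in five propositions. All proofs are gathered in Section 5, and Section 6 lists what remains open.

## 2. General notations and background.

### 2.1. The function and the design.

Let $\Omega=[-1,1]^D$, where $D$ may depend on $n$. Let $f(x)=g(x_S)$, where $g$ is fixed and the unknown set $S$ has $d\ge1$ elements. The points $x^{(1)},\dots,x^{(n)}$ are independent and uniform on $\Omega$, and $y_k=f(x^{(k)})$. We denote by $X_j\in\mathbb R^n$ the $j$-th column of the design. Fix a non-integer $\nu>1$ and put $p=\lfloor\nu\rfloor$. The following is assumed throughout.

**Assumption 1.** *The function $g$ is $C^\infty$ on $[-1,1]^d$, and there is $c_0>0$ such that $\int|\partial_i^{p+1}g|^{-c_0}<\infty$ for every $i\in S$.*

If $g$ is analytic near the cube, this says exactly that $g$ is not a polynomial of degree at most $p$ in any of its variables. The Hartmann function used in [2] is an example.

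We write w.h.p. for "with probability tending to one". Each $o(1)$ is bounded by a deterministic null sequence, uniformly in the correlation lengths. The positive constants $c,C$ do not depend on $n$, on $D$ or on the lengths.

### 2.2. Gaussian process regression.

We parametrize the lengths $\theta_j$ by $a_j=\theta_j^{-2}$. Put $|h|_a^2=\sum_ja_jh_j^2$ and $a(I)=\sum_{j\in I}a_j$. Let $t>0$ be a random variable with density proportional to $t^{-\nu-1}e^{-1/t}$. The radial Matérn kernel is
$$k_a(x,x')=\psi(|x-x'|_a^2),\qquad \psi(u)=\mathbb E\,e^{-tu}.$$
With $\ell=(\log n)^2$ and any fixed $\bar a\ge1$, the search space is the compact set
$$\mathcal A=\big(\{0\}\cup[e^{-\ell},\bar a]\big)^D\setminus\{0\}.$$

Let $K_a$ be the kernel matrix of the design, and let $m_a(x)=k_a(x,X)^\top K_a^{-1}y$ be the predictor. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. The likelihood is $l(a,\sigma)=\varphi_{\sigma^2K_a}(y)$. Define
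$$Q(a)=y^\top K_a^{-1}y,\qquad \lambda(a)=(\det K_a)^{1/n},\qquad J(a)=Q(a)\lambda(a).$$
We often omit the argument $a$. Maximizing in $\sigma$ gives
$$\max_{\sigma>0}l(a,\sigma)=(2\pi eJ(a)/n)^{-n/2}.\tag{2.1}$$
W.h.p., $Q(a)\ge|y|^2/n\ge c$ for all $a$.

### 2.3. Spectral representation and classical tools.

Let $\omega_j=\sqrt{2ta_j}\,N_j$, where the $N_j$ are standard normal and independent of each other and of $t$. Then $k_a(x,x')=\mathbb E\,e^{\mathrm i\omega\cdot(x-x')}$. Any finite combination $h$ of kernel translates can be written as
$$h(x)=\mathbb E[\hat h(\omega)e^{\mathrm i\omega\cdot x}],\qquad \mathbb E|\hat h|^2=\|h\|_a^2,$$
where $\|\cdot\|_a$ is the reproducing kernel Hilbert space norm. In particular, $\|m_a\|_a^2=Q$.

The moments of $t$ of order less than $\nu$ are finite. Bounding its density by $Ct^{-\nu-1}$ also gives, for $u\ge0$,
$$\mathbb E\min\big((tu)^p,(tu)^{p+1}\big)\le Cu^\nu,\qquad \mathbb E\min\big(tu,(tu)^2\big)\le Cu^{\min(\nu,2)}.\tag{2.2}$$

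Let $\Gamma(a)$ be the matrix with entries $\exp(-|x^{(k)}-x^{(l)}|_a^2)$, so that $K_a=\mathbb E\,\Gamma(ta)$. We write $\circ$ and $\exp_\circ$ for the entrywise product and exponential. The following facts are used repeatedly.

- **Schur and Oppenheim inequalities** [7]. If $A,A'\succeq0$, then $0\preceq A\circ A'\preceq\|A\|(\max_kA'_{kk})\mathrm{Id}$, and $\det(A\circ A')\ge\det A\prod_kA'_{kk}$.
- **Carbery–Wright inequality** [5]. If $P\ne0$ is a polynomial of degree at most $r$, and $x$ is uniform on a cube of any dimension, then $\mathbb P(|P(x)|\le u\|P\|_{L^2})\le C_ru^{1/r}$.
- **Concentration** [19]. An $n\times M$ matrix with independent, centered, uniformly bounded entries has norm at most $C(\sqrt n+\sqrt M+u)$ with probability at least $1-2e^{-u^2}$. A convex 1-Lipschitz function of independent, uniformly bounded variables is sub-Gaussian around its mean, with a dimension-free constant.

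## 3. Main results.

### 3.1. Definitions.

We measure the prediction error by
$$R(a)=2^{-D}\int_\Omega\min\big(1,|m_a(x)-f(x)|\big)\,dx .$$

**Definition 3.1 (Success).** *ML succeeds if, w.h.p., every maximizer $a$ of the likelihood satisfies $R(a)=o(1)$ and*
$$\max_{i\in S}a_i\le n^{o(1)}\min_{i\in S}a_i,\qquad \sum_{j\notin S}a_j\le n^{-2/d+o(1)}\min_{i\in S}a_i.\tag{3.1}$$

The two relevant exponents are
$$\gamma^\star=\frac32+\frac\nu d,\qquad \kappa_0=\frac1\nu+\frac2d .$$

### 3.2. The theorems.

**Theorem 3.2 (Free variance).** *In the setting of Section 2, maximize $l$ over $a\in\mathcal A$ and $\sigma>0$.*

*i) If $D\le n^\gamma$ with $\gamma<\gamma^\star$, then ML succeeds.*

*ii) If $D\ge n^\gamma$ with $\gamma>\gamma^\star$, then w.h.p. every maximizer has $R(a)\ge c$. Moreover, some model using no active variable has a likelihood at least $n^{(\gamma-\gamma^\star-o(1))n}$ times that of every model using only active variables.*

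*iii) If $D=n^{\gamma+o(1)}$ with $\gamma\ge0$, then w.h.p.*
$$\max\log l=\big(\max(\gamma,\gamma^\star)-1+o(1)\big)\,n\log n .$$
*If in addition $\gamma>\gamma^\star$, every maximizer gives a finite length to at least $(1-o(1))n$ inactive variables.*

**Theorem 3.3 (Fixed or bounded variance).** *In the setting of Section 2, fix $\sigma_+>0$. Maximize $l$ over $a\in\mathcal A$, either with $\sigma=\sigma_+$ or over $\sigma\in(0,\sigma_+]$. If $\log D\le n^\kappa$ with $0<\kappa<\min(1,\kappa_0)$, then ML succeeds.*

The failure also occurs for the product kernels used in [2].

**Theorem 3.4 (Product kernel).** *Replace $k_a$ by $\prod_j\psi(a_j(x_j-x_j')^2)$, and maximize over $a\in\mathcal A$ and $\sigma>0$. If $D\ge n^\gamma$ with $\gamma>\nu+3/2$, then w.h.p. every maximizer has $R(a)\ge c$.*

### 3.3. Remarks.

*Remark on the split.* Under (3.1), the rule that keeps the variables with $\theta_i<n^\rho\min_j\theta_j$ returns exactly $S$, for any fixed $0<\rho<1/d$ and large $n$. The threshold $20\min_j\theta_j$ of [2] keeps no inactive variable.

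*Remark on the exponents.* For $\nu=5/2$, the critical dimension with a free variance is $n^4$ if $d=1$ and $n^2$ if $d=5$. With a bounded variance and $d\le3$, it is enough to have $(\log D)^{1+\varepsilon}$ runs.

*Remark on the failure.* Above the threshold, the fitted model interpolates the data without learning $f$. We do not claim that the shortest lengths then belong to inactive variables.

## 4. Links between the likelihood and the active variables.

The proofs classify the models according to
$$B(a)=Q(a)\min_{i\in S}a_i^\nu .$$
If $B(a)$ is small, then $m_a$ is almost a polynomial in one active variable. We call such a model *flat*. The first two propositions show that the best models which are not flat have log-likelihood about $(\gamma^\star-1)n\log n$, and that they select $S$.

**Proposition 4.1.** *Let $\alpha\in[1/n,1]$, and let $a=\alpha$ on $S$ and $a=0$ elsewhere. Then $Q\le C\alpha^{-\nu}$ and $\lambda\le\alpha^\nu n^{-2\nu/d+o(1)}$. Consequently, the maximizers in Theorems 3.2 and 3.3 satisfy*
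$$J(a)\le n^{-2\nu/d+o(1)}=n^{3-2\gamma^\star+o(1)}.\tag{4.1}$$
*Those of Theorem 3.3 also satisfy*
$$Q(a)\lambda(a)^{1/\nu}\le n^{1-\kappa_0+o(1)}.\tag{4.2}$$

**Proposition 4.2.**

*i) There is $c_*>0$ such that $B(a)\le c_*$ implies $R(a)\ge c_*$.*

*ii) W.h.p., $J(a)\ge B(a)n^{-2\nu/d-o(1)}$ for all $a\in\mathcal A$.*

*iii) If $\log D=o(n\log n)$, then w.h.p. every $a\in\mathcal A$ satisfying (4.1) and $B(a)\ge n^{-o(1)}$ satisfies (3.1).*

The next two propositions are the core of the paper. For $D=n^\gamma$ with $\gamma\ge3/2$, they show that the best flat model has likelihood $(D/n)^ne^{o(n\log n)}$. This is the number of ways to choose $n$ variables among $D$. The nonlinearity of the kernel and the continuous tuning of the lengths add nothing at this scale.

**Proposition 4.3.** *Let $\gamma>1$, $D\le n^\gamma$ and $\varepsilon>0$. W.h.p., every $a\in\mathcal A$ with $B(a)\le n^{-\varepsilon}$ satisfies*
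$$J(a)\ge n^{-o(1)}\min(1,n^{3-2\gamma}).$$
*For fixed $\chi\in(0,1)$, if $a$ also has at most $\chi n$ nonzero entries, then $3-2\gamma$ can be replaced by $1-2\chi(\gamma-1)$.*

**Proposition 4.4.** *Let $\gamma>1$ and $D\ge n^\gamma$. W.h.p., some $a\in\mathcal A$ vanishing on $S$ satisfies $J(a)\le n^{3-2\gamma+o(1)}$. The same holds for the product kernel.*

The last proposition passes from the likelihood to prediction.

**Proposition 4.5.** *W.h.p., $R(a)=o(1)$ uniformly over the $a\in\mathcal A$ that satisfy (4.1), in each of the following cases:*

*i) $D\le n^\gamma$ for a fixed $\gamma$, and $B(a)\ge n^{-o(1)}$;*

*ii) $\log D\le n^\kappa$ with $0<\kappa<\min(1,\kappa_0)$, and (4.2) holds.*

## 5. Proofs.

Lemmas 5.1–5.4 are placed at the end of this section. They rely only on Section 2.

### Proof of Proposition 4.1.

On $\mathbb R^d$, the spectral density of $k_a$ is $c\,\alpha^\nu(4\alpha+|\omega|^2)^{-\nu-d/2}$. By [20, Theorem 10.12], a fixed smooth, compactly supported extension of $g$ has squared norm at most $C\alpha^{-\nu}$. This bounds $Q$, because $m_a$ is the interpolant of minimal norm.

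Cut $[-1,1]^d$ into about $n/\log n$ equal cubes, and expand $e^{\mathrm i\omega\cdot x}$ to order $p$ at their centers. By the proof of Lemma 5.1, $K_a\preceq2K'+2K''$ with $K',K''\succeq0$ and
$$r=\operatorname{rank}K'\le Cn/\log n,\qquad \operatorname{tr}K''\le n\eta,\qquad \eta=C\alpha^\nu(n/\log n)^{-2\nu/d}.$$
The $r$ largest eigenvalues of $K_a$ are at most $n$, and the others sum to at most $2n\eta$. Hence $\det K_a\le n^r(4\eta)^{n-r}\le(C\eta)^n$.

With a free variance, (4.1) now follows from (2.1). With a bounded variance, compare the maximizer with the choice $\alpha=n^{-1/\nu}$, $\sigma=\sigma_+$. Writing $u=Q/(n\sigma^2)$, we obtain
$$\sigma^2\lambda e^u\le n^{-1-2\nu/d+o(1)}.$$
Since $J=nu\sigma^2\lambda$ and $Q\lambda^{1/\nu}=nu\sigma^{2-2/\nu}(\sigma^2\lambda)^{1/\nu}$, both (4.1) and (4.2) follow. ■

### Proof of Proposition 4.2.

i) Let $i\in S$ minimize $a_i$. By Lemma 5.1, $m_a$ is within $C\sqrt{B(a)}$ of its Taylor polynomial of degree $p$ in $x_i$ alone. By Lemma 5.2, that polynomial differs from $f$ by at least a fixed constant on half of $\Omega$.

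ii) Let $\alpha$ be the geometric mean of $(a_i)_{i\in S}$, which we may assume positive. Lemma 5.3, applied to the singletons of $S$, gives $\lambda\ge\alpha^\nu n^{-2\nu/d-o(1)}$. Multiply by $Q$.

iii) The last bound and (4.1) give $Q\alpha^\nu\le n^{o(1)}$. On the other hand, $Qa_i^\nu\ge n^{-o(1)}$ for each $i\in S$. Therefore
$$a_i=\alpha n^{o(1)}\ \ (i\in S),\qquad Q\alpha^\nu=n^{o(1)},\qquad \lambda=\alpha^\nu n^{-2\nu/d+o(1)}.\tag{5.1}$$
Apply Lemma 5.3 again, with $S^c$ as an additional set. Since $\lambda$ is polynomially small,
$$\big(\alpha^da(S^c)n^{-2}\big)^{1/(d+1)}\le\alpha n^{-2/d+o(1)}.$$
Thus $a(S^c)\le\alpha n^{-2/d+o(1)}$, which proves (3.1).

We record one more consequence. The eigenvalues $\lambda_k$ of $K_a$ satisfy $\sum_k\log_+(\lambda_k/\lambda)=\sum_k\log_+(\lambda/\lambda_k)$. So Lemma 5.3 and (5.1) give
$$\log\det(\mathrm{Id}+K_a/\lambda)=o(n\log n).\tag{5.2}$$
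■

### Proof of Proposition 4.3.

By adding columns, we may assume $D=\lfloor n^\gamma\rfloor$. Let $M=2\lfloor n/\ell\rfloor$, so that $D^M=e^{o(n)}$. Given $a$, let $H$ consist of $S$ and of the $M$ inactive indices with the largest $a_j$. Let $b$ be the smallest of these $M$ values, and put
$$\tau=\sum_{j\notin S}\min(a_j,b),\qquad \tau'=a(H^c)\le\tau,\qquad \eta=\tau^{\min(\nu,2)}.$$
Let $a_H$ equal $a$ on $H$ and zero elsewhere. Define
$$K_H=K_{a_H},\quad G=\mathbb E[2t\,\Gamma(ta_H)],\quad L=\sum_{j\notin H}a_jX_jX_j^\top,\quad K^\circ=K_H+G\circ L+\ell\eta\,\mathrm{Id}.$$
Steps 1 and 2 show that w.h.p., for every $a$, either $J\ge c$, or $\tau\le1$ and
$$K_a\preceq CK^\circ,\qquad \det K^\circ\le(C\ell)^n\det K_a.\tag{5.3}$$
This is trivial if $\tau=0$. Otherwise, let $w_j=\min(a_j,b)/\tau$ off $S$ and $w_j=0$ on $S$. These weights lie in $[0,1/M]$ and sum to one. So $w$ is a convex combination of vectors $\mathbf 1_I/M$ with $|I|=M$.

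*Step 1: the inactive variables create a nugget.* Let $I,I'$ be disjoint sets of size $M/2$, and let $v_k=(x_i^{(k)}x_j^{(k)})_{i\in I,j\in I'}$. These vectors are independent, with second moment matrix $\mathrm{Id}/9$, in dimension $M^2/4\ge2n$.

Given the earlier points, the squared distance $\Delta$ from $v_k$ to $\operatorname{span}(v_1,\dots,v_{k-1})$ is a polynomial of degree at most four in $x^{(k)}$. Its mean is at least $cM^2$. By Carbery–Wright, $(\Delta/M^2)^{-1/8}$ has bounded conditional mean. Markov's inequality and a union bound show that, w.h.p., the Gram determinant of $v_1,\dots,v_n$ is at least $(cM^2)^n$ for all $I,I'$.

Put $L_w=\sum_jw_jX_jX_j^\top$. Any two sets of size $M$ contain disjoint halves. Hence $L_w\circ L_w$ dominates an average of such Gram matrices, divided by $M^2$. Concavity of $\log\det$ gives $\det(L_w\circ L_w)\ge c^n$.

Take $s=1$ if $\nu<2$ or $\tau>1$, and $s=\tau$ otherwise. For $t\ge s/\tau$, the vector $ta-sw$ is nonnegative, and
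$$\Gamma(ta)=\Gamma(ta-sw)\circ\Gamma(sw),\qquad \Gamma(sw)=E\exp_\circ(2sL_w)E\succeq2s^2E(L_w\circ L_w)E .$$
Here $E$ is diagonal with entries in $[1/e,1]$. Moreover, $s^2\mathbb P(t\ge s/\tau)\ge c\min(\eta,1)$. Integrating in $t$ and using Oppenheim's inequality, we find $0\prec K'\preceq K_a$ with
$$K'_{kk}\le C\eta,\qquad \det K'\ge(c\min(\eta,1))^n.$$
If $\tau>1$, this gives $J\ge c$. If $\tau\le1$, Hadamard's inequality gives
$$\frac{\det(K_a+\eta\,\mathrm{Id})}{\det K_a}\le\frac{\det(K'+\eta\,\mathrm{Id})}{\det K'}\le C^n.\tag{5.4}$$

*Step 2: linearization.* W.h.p., every $n\times M$ submatrix of the design has norm at most $C\sqrt n$. The same holds for the matrix with entries $(x_j^{(k)})^2-1/3$. Put $u=\sum_{j\notin H}a_j(X_j\circ X_j-\mathbf 1/3)$. The decomposition of $w$ and the Cauchy–Schwarz inequality yield
$$\|L\|\le C\ell\tau,\qquad |u|^2\le C\ell\tau\tau'.$$
We have $\Gamma(ta_{H^c})=\exp_\circ(tA)$, where
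$$A=2L-u\mathbf 1^\top-\mathbf 1u^\top-\tfrac23\tau'\mathbf 1\mathbf 1^\top .$$
We bound this matrix in two ways, assuming $\tau'>0$ since otherwise $A=0$.

First, $A\preceq2L+3uu^\top/(2\tau')\preceq C\ell\tau\,\mathrm{Id}$. The derivative $A\circ\exp_\circ(tA)$ is therefore at most $C\ell\tau\,\mathrm{Id}$. Hence, for every $t$,
$$\exp_\circ(tA)\preceq\mathbf 1\mathbf 1^\top+C\ell t\tau\,\mathrm{Id}.$$

Second, let $t\tau\le1$ and $N=2tL+t^2uu^\top$. Then $N'=\mathbf 1\mathbf 1^\top+N-tA\succeq0$, so
$$\exp_\circ(tA)\preceq\exp_\circ(tA)\circ\exp_\circ(N')=e\exp_\circ(N).$$
Also $N_{kk}\le3t\tau$ and $\|N\|\le C\ell t\tau$. Schur's inequality, applied to each term of the exponential series, gives $\exp_\circ(N)\preceq\mathbf 1\mathbf 1^\top+2tL+C\ell t^2\tau^2\mathrm{Id}$.

Combining the two bounds, for every $t$,
$$\Gamma(ta_{H^c})\preceq e(\mathbf 1\mathbf 1^\top+2tL)+C\ell\min(t\tau,t^2\tau^2)\,\mathrm{Id}.$$
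Multiply entrywise by $\Gamma(ta_H)$ and integrate using (2.2). This gives the first half of (5.3).

For the second half, put $W_k=\sum_{j\notin H}\omega_jx_j^{(k)}$. The matrix $K_H+G\circ L$ is the Gram matrix of the variables $e^{\mathrm i\omega_H\cdot x_H^{(k)}}(1+\mathrm iW_k)$. By (2.2), $\mathbb E|e^{\mathrm iW_k}-1-\mathrm iW_k|^2\le C\eta$. Thus $K_H+G\circ L\preceq2K_a+K''$, with $K''\succeq0$ and $\operatorname{tr}K''\le Cn\eta$. The arithmetic–geometric mean inequality gives
$$\det K^\circ\le\det(2K_a+\ell\eta\,\mathrm{Id})\Big(1+\frac{\operatorname{tr}K''}{n\ell\eta}\Big)^n .$$
Together with (5.4), this proves (5.3).

*Step 3: a finite family of covariances.* Let $a$ satisfy (5.3) and $B(a)\le n^{-\varepsilon}$. Take $\sigma^2=CQ/n$ with $C$ as in (5.3). Then
$$y^\top(\sigma^2K^\circ)^{-1}y\le n,\qquad \det(\sigma^2K^\circ)\le(C\ell J/n)^n.$$
W.h.p., the entries within every column of the design are $n^{-\gamma-3}$-separated. Call this event $\mathcal E$. On $\mathcal E$, (5.9) gives $K_a\succeq e^{-C\ell}\mathrm{Id}$ for all $a\in\mathcal A$. So $c/n\le\sigma^2\le e^{C\ell}$, and $\sigma^2K^\circ\succeq\varrho\,\mathrm{Id}$ for some $\varrho=e^{-C_1\ell}$. Adding $\varrho\,\mathrm{Id}$ at most doubles this matrix. The result has the form
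$$\Sigma(\beta)=\sigma^2K_H+v\,\mathrm{Id}+\sum_{j\notin H}\beta_j\,G\circ X_jX_j^\top,\qquad v\ge\varrho.\tag{5.5}$$

We now use the vertex argument of Wipf and Rao [21]. Let $z=\Sigma(\beta)^{-1}y$. Consider the polytope of vectors $\beta'\ge0$, supported in the support of $\beta$, such that $\Sigma(\beta')z=y$ and $\sum\beta_j'=\sum\beta_j$. On this polytope, $y^\top\Sigma(\beta')^{-1}y$ is constant. The concave function $\log\det\Sigma(\beta')$ attains its minimum at a vertex, which has at most $n+1$ nonzero entries. Replace $\beta$ by this vertex.

Round $\sigma^2$, $v$ and the nonzero $\beta_j$ upward to powers of two not smaller than $e^{-C_2\ell}$. Round $a_H$ downward to multiples of $e^{-C_3\ell}$. The functions $\psi$ and $\psi'$ are Hölder continuous. So for large $C_2,C_3$, the new matrix $\Sigma'$ satisfies $\Sigma/2\preceq\Sigma'\preceq4\Sigma$. Consequently,
$$\varphi_{\Sigma'}(y)\ge(C\ell J/n)^{-n/2},\tag{5.6}$$
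and the rounded parameters satisfy
$$n\sigma^2a_i^\nu\le Cn^{-\varepsilon}\quad\text{for some }i\in S.\tag{5.7}$$

These parameters range over a deterministic set. It contains $e^{O(n)}$ triples $(H,a_H,\sigma^2)$, because $M\ell=O(n)$. Its total size is at most
$$e^{O(n)}(C\ell)^{n+2}\sum_{k\le n+1}\binom Dk=n^{(\gamma-1+o(1))n}.\tag{5.8}$$
If $a$ has at most $\chi n$ nonzero entries, the exponent $\gamma-1$ becomes $\chi(\gamma-1)$.

*Step 4: averaging over the columns outside $H$.* Fix the rounded parameters and condition on the columns in $H$. These columns determine $y$, $K_H$ and $G$. Let $U_j\sim\mathcal N(0,G)$ be independent, and put $\zeta_k=\sum_{j\notin H}\sqrt{\beta_j}\,x_j^{(k)}U_{jk}$. By (5.5),
$$\varphi_{\Sigma'}(y)=\mathbb E_U\,\varphi_{\sigma^2K_H+v\mathrm{Id}}(y-\zeta).$$
Given $U$, the $\zeta_k$ are independent, symmetric and log-concave. Each is therefore a mixture of uniform laws on intervals $[-r,r]$, with $r\ge0$. Such a uniform law is at most $3\,\mathcal N(0,r^2)$ as a measure. Rounding the resulting variances upward, we obtain
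$$\mathbb E[\varphi_{\Sigma'}(y)\mid X_H]\le C^n\Phi,\qquad \Phi=\sup_V\varphi_{\sigma^2K_H+V}(y).$$
The supremum is over diagonal matrices $V$ whose entries are powers of two not smaller than $\varrho$. The point is that $\Phi$ depends only on $X_H$ and on the triple $(H,a_H,\sigma^2)$.

*Step 5: the bound on $\Phi$.* Fix a triple, an index $i$ satisfying (5.7), and a matrix $V$. Put
$$\delta=\max(n\sigma^2a_i^\nu,\varrho)^{1/4}\le Cn^{-\varepsilon/4}.$$
Write $\varphi=\varphi_{\sigma^2K_H+V}(y)$ as a product of conditional normal densities. The $k$-th has variance $s_k^2\ge V_{kk}$ and mean $h_k(x^{(k)})$, where the function $h_k$ depends only on the first $k-1$ points. Let $P_k$ be its Taylor polynomial of degree $p$ in $x_i$ alone, at $x_i=0$. Put
$$\Delta_k=\min\big(1,|f-P_k|(x^{(k)})\big).$$

Suppose that $\mathcal E$ holds and $\varphi\ge1$. Since $V\succeq\varrho\,\mathrm{Id}$, we then have $y^\top(\sigma^2K_H+V)^{-1}y\le Cn\ell$. Hence $\|h_k\|_{a_H}^2\le C\sigma^2n\ell$, and Lemma 5.1 gives
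$$|h_k-P_k|\le C\sqrt\ell\,\delta^2\le\delta.$$
By (5.9), $s_k^2\ge\max(\varrho,\sigma^2a_i^\nu n^{-C})\ge\delta^{2C_4}$ for a constant $C_4\ge1$ depending on $\varepsilon$.

A normal density is bounded by the inverse of its standard deviation, and also by the inverse of the distance to its mean. Treating the cases $\Delta_k\ge2\delta$ and $\Delta_k<2\delta$ separately, we see that the $k$-th factor is at most
$$\min(1,V_{kk}^{-1/2})\,(2/\Delta_k)^{C_4}.$$
By Lemma 5.2, there is $c'>0$ such that $\Delta_k^{-c'C_4}$ has bounded mean given the earlier points. Therefore
$$\mathbb E\big[\varphi^{c'};\ \mathcal E,\ \varphi\ge1\big]\le C^n\prod_k\min(1,V_{kk}^{-c'/2}).$$
The sum of this bound over all $V$ and all triples is at most $(C\ell)^n$. So, w.h.p., $\Phi\le\ell^{Cn}=n^{o(n)}$ for every triple satisfying (5.7).

Finally, apply Markov's inequality in Step 4 on the $X_H$-measurable event $\{\Phi\le\ell^{Cn}\}$, and take a union bound using (5.8). W.h.p., all the densities $\varphi_{\Sigma'}(y)$ are at most $n^{(\gamma-1+o(1))n}$. By (5.6), $J\ge n^{3-2\gamma-o(1)}$. The version with $\chi$ follows from the smaller count. ■

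### Proof of Proposition 4.4.

We first build a linear model from inactive columns. We then realize it with very long correlation lengths, in the flat limit of the kernel (see [1]).

Fix $0<\vartheta<\gamma-1$ and an integer $q\ge2$, and let $L=\lfloor n/q\rfloor$. Multiply the inactive columns by $\sqrt3$. Reserve $2n$ of them, and form $(q-1)L$ disjoint pools of $\lfloor n^{\gamma-1}/2\rfloor$ others. We select one column from each pool in turn, in $q-1$ blocks of $L$ pools.

Let $Z_b$ be the matrix of all columns selected in the first $b$ blocks. Let $W_b$ be the orthogonal complement of its left singular vectors with singular value at least $\sqrt n/\log n$. Set $W_0=\mathbb R^n$, and let $\Pi_b$ be the orthogonal projection on $W_b$.

A union bound over sets of columns gives $\|Z_b\|\le C\sqrt{n\log n}$ w.h.p. Each candidate is independent of the previously selected columns, whose span has codimension at least $n/q$. By concentration, w.h.p. every candidate is at distance at least $c\sqrt n$ from that span. Hence $\det(Z_b^\top Z_b/n)\ge c^n$, while the trace of this matrix is at most $3n$. It follows that only $O(n/\log\log n)$ singular values lie below $\sqrt n/\log n$. Thus
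$$n/q\le\dim W_b=(1-b/q+o(1))n.$$

Put $\rho_b=n^{-\vartheta\sum_{r=0}^{b-1}1/(q-r)}$. We show by induction that
$$y=\sum_{r=1}^bZ_rc_r+u_b,\qquad u_b\in W_b,\qquad |u_b|\le n^{1/2+o(1)}\rho_b,\qquad |c_r|\le n^{o(1)}\rho_{r-1}.$$
Start with $u_0=y$. Lemma 5.4, applied to $W_{b-1}$ and $u_{b-1}$, selects block $b$. It gives a vector $c$ with $|c|\le n^{o(1)}\rho_{b-1}$, such that $z=u_{b-1}-\Pi_{b-1}Z_bc$ has norm at most $n^{1/2+o(1)}\rho_b$. Put $u_b=\Pi_bz$. Then
$$u_{b-1}-u_b=Z_bc-(\mathrm{Id}-\Pi_{b-1})Z_bc+(\mathrm{Id}-\Pi_b)z.$$
By the definitions of $W_{b-1}$ and $W_b$, the last two terms are combinations of columns of $Z_b$ with coefficient norm at most $n^{o(1)}\rho_{b-1}$. This completes the induction.

Let $Z_q$ consist of the $2n$ reserved columns. W.h.p. its $n$ singular values are of order $\sqrt n$, by the Bai–Yin theorem. So $u_{q-1}=Z_qc_q$ with $|c_q|\le n^{o(1)}\rho_{q-1}$. Define
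$$\Sigma=\frac1n\sum_{b=1}^q\rho_{b-1}^2Z_bZ_b^\top .$$
The representation of $y$ gives
$$y^\top\Sigma^{-1}y\le n\sum_b|c_b|^2/\rho_{b-1}^2\le n^{1+o(1)}.$$
For $b<q$, the first $b$ terms of $\Sigma$ together have rank at most $bL$. So all its eigenvalues after the $bL$ largest are at most $n^{o(1)}\rho_b^2$. With $H_q=\sum_{r=1}^q1/r$, we get
$$(\det\Sigma)^{1/n}\le n^{o(1)}\prod_{b=0}^{q-1}\rho_b^{2/q}=n^{-2\vartheta(1-H_q/q)+o(1)}.$$

Write $\Sigma=\sum_j\beta_jX_jX_j^\top$. The nonzero $\beta_j$ are at least $n^{-C}$, their sum is bounded, and $\Sigma\succeq n^{-C}\mathrm{Id}$. Take $a=n^{-A}\beta$ with $A$ a large constant, so that $a\in\mathcal A$ for large $n$. With $\mu=\mathbb Et$, both the radial and the product kernel satisfy
$$k_a(x,x')=1-\mu|x-x'|_a^2+O(n^{-A\min(\nu,2)}).$$
Put $e_k=1-\mu|x^{(k)}|_a^2$. For $A$ large enough,
$$\mu n^{-A}\Sigma\preceq K_a\preceq ee^\top+3\mu n^{-A}\Sigma .$$
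The rank-one term multiplies the determinant by at most a power of $n$. Hence $J(a)\le n^{1-2\vartheta(1-H_q/q)+o(1)}$. Since $\vartheta<\gamma-1$ and $q$ are arbitrary, the result follows. ■

### Proof of Proposition 4.5 i).

By adding unused columns, we may assume $D\ge n$. We may use (3.1), (5.1) and (5.2). Write $\|\cdot\|$ and $\|\cdot\|_n$ for the $L^2$ norms under the uniform and empirical laws.

Let $P=\sum_\beta P_\beta x^\beta$ be the Taylor polynomial of degree $p$ of $m_a$ at $0$. Apply Lemma 5.1 to the remainder, comparing $x$ with $(x_S,0)$. This gives
$$m_a-f=P+u(x_S)+O(n^{-1/d+o(1)}),$$
where $u$ has supremum norm and Lipschitz constant at most $n^{1/(5d)}$. The class of such $u$ has a uniform $n^{-1/(2d)}$-net of cardinality $e^{o(n)}$.

*Step 1: sparse polynomials.* Fix a small $\varepsilon>0$ and put $s=\lfloor\varepsilon n\rfloor$. In this proof, $c,C,C'$ do not depend on $\varepsilon$. Let $\mathcal P$ be the set of polynomials of degree at most $p$ with at most $2s$ monomials. Expansion in Legendre products gives $\|P'\|_\infty\le C\sqrt s\|P'\|$ on $\mathcal P$. So $\{P'\in\mathcal P:\|P'\|\le n\}$ has a uniform $1/n$-net of cardinality at most $n^{C\varepsilon n}$.

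A set of probability at most $n^{-c}$ contains $k$ or more design points with probability at most $2^nn^{-ck}$. This gives the following counting principle.

> For a deterministic family of $n^{C\varepsilon n}$ sets of probability at most $n^{-c}$, w.h.p. each set contains at most $C'\varepsilon n$ design points.

Apply it to the sets $\{|P'|\le3n^{-1/4}\}$, for the net elements with $\|P'\|\ge1/2$. Carbery–Wright bounds their probabilities. For small $\varepsilon$, we obtain w.h.p.
$$\|P'\|_n\ge n^{-1/4}\|P'\|\quad\text{for all }P'\in\mathcal P.\tag{$*$}$$

*Step 2: $P$ is nearly sparse.* Order the weights $a^\beta$, $|\beta|\le p$, decreasingly. Let $w$ be the $s$-th one, and let $\Theta=\sum_\beta\min(a^\beta,w)$. The truncated weights form a convex combination of vectors $(\Theta/s)\mathbf 1_I$ with $|I|=s$.

Expand $\Gamma(ta)$ in monomials for $t\in[1,2]$. This shows that $K_a$ dominates an average of matrices $c(\Theta/s)E\Psi_I\Psi_I^\top E$. Here $\Psi_I$ holds the values at the design of the monomials in $I$. The matrix $E$ is diagonal, and $E\succeq c\,\mathrm{Id}$ because $\sum_ja_j\le C$.

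The $L^2$ Gram determinant of any $s$ of these monomials is at least $c^s$. Indeed, the normalized Legendre product of index $\beta$ has inner product at least $c$ with $x^\beta$, and it is orthogonal to every other monomial of degree at most $|\beta|$. By $(*)$, $\det(\Psi_I^\top\Psi_I)\ge(c\sqrt n)^s$. If $\Theta>0$, concavity of $\log\det$ and (5.2) give
$$s\log\frac{c\,\Theta\sqrt n}{s\lambda}\le o(n\log n).$$
Hence $\Theta\le\lambda n^{1/2+o(1)}$.

We have $P_\beta=\mathbb E[\hat m_a(\mathrm i\omega)^\beta]/\beta!$. The moment $\mathbb E\,\omega^{\beta+\beta'}$ vanishes unless $\beta+\beta'=2\beta''$, in which case it is at most $Ca^{\beta''}$. Each $\beta''$ arises from a bounded number of pairs. If $\beta$ and $\beta'$ both come after the first $s$ indices, then $a^{\beta''}\le w$. By Cauchy–Schwarz, the coefficients $P_\beta$ after the first $s$ therefore have $\ell^1$ norm at most $C\sqrt{Q\Theta}$.

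Sample $s$ of these monomials with probabilities proportional to $|P_\beta|$ (Maurey's argument [14]). This yields $P'\in\mathcal P$ with
$$\|P-P'\|^2+\|P-P'\|_n^2\le CQ\Theta/s\le n^{-1/2}.$$
Since $m_a$ interpolates $f$, $(*)$ gives $\|P'\|\le n$. Replace $P'$ and $u$ by net elements, and let $e$ be their sum. Then $e$ belongs to a deterministic family of size $n^{C\varepsilon n}$. With $\delta=n^{-1/(5d)}$, it satisfies
$$\|e\|_n\le\delta,\qquad \|m_a-f-e\|\le\delta.$$

*Step 3: $e$ is small on most of $\Omega$.* We have $|e|\le\delta^{1/2}$ at all but $\delta n$ design points. Let $\bar e(x_S)$ and $V(x_S)$ be the mean and variance of $e$ given $x_S$. The function $V$ is a polynomial of degree at most $2p$, with mean $\|e-\bar e\|^2$.

Suppose $\|e-\bar e\|\ge\delta^{1/4}$. Carbery–Wright gives $\mathbb P(V\le\delta^{3/4})\le n^{-c}$. Applied again, conditionally on $x_S$, it gives $\mathbb P(|e|\le\delta^{1/2})\le n^{-c}$. For small $\varepsilon$, this contradicts the counting principle.

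Hence $\|e-\bar e\|<\delta^{1/4}$. By Chebyshev's inequality and the counting principle, $|e-\bar e|>\delta^{1/8}$ at no more than $C'\varepsilon n$ design points. So the set $\{|\bar e|>2\delta^{1/8}\}$ has empirical mass at most $C'\varepsilon+\delta$.

Now $\bar e$ is a polynomial of degree at most $p$ in $d$ variables, plus one of $e^{o(n)}$ functions. These sets thus form $e^{o(n)}$ classes of bounded Vapnik–Chervonenkis dimension, and their empirical masses converge uniformly [18]. Therefore $R(a)\le C'\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. ■

### Proof of Proposition 4.5 ii).

Fix $0<\varepsilon<\min(1/d,(\kappa_0-\kappa)/2)$. Put $q=\lceil3/\varepsilon\rceil$ and $r=\lambda^{1/\nu}n^\varepsilon$. By (4.1) and $Q\ge c$, both $r$ and $Qr^\nu$ are polynomially small. For any $q'\le q$ disjoint sets, Lemma 5.3 gives
$$\Big(\prod_{s\le q'}a(I_s)\Big)^{1/q'}\le r\,n^{2/q'-\varepsilon+o(1)}.$$
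In particular, there are no $q$ disjoint sets each of mass at least $r$. So $H=\{j:a_j>r\}$ has fewer than $q$ elements, and $\tau=a(H^c)\le2qr$.

Cut each axis $j\in H$ into $\lceil\sqrt{a_j/r}\rceil$ equal intervals. The same inequality, applied to the singletons of $H$, shows that this grid has at most $n^{1-\varepsilon/3}$ cells. By Lemma 5.1, uniformly on $\Omega$,
$$m_a=h_1+h_2+o(1),\qquad h_2(x)=\sum_{1\le|\beta|\le p}\partial^\beta m_a(x_H,0)\frac{x^\beta}{\beta!}.$$
Here $h_1$ is a polynomial of degree at most $p$ in $x_H$ on each cell, and the multi-indices $\beta$ are supported off $H$.

Let $\mathcal H$ be the deterministic class of all functions $h_2$ obtained in this way from some $(H,a,h)$, with $h$ in place of $m_a$, such that
$$|H|<q,\qquad \tau\le1,\qquad \|h\|_a^2\tau\le n^{1-\kappa_0+2\varepsilon}.$$
By (4.2), our $h_2$ belongs to $\mathcal H$.

Fix the design and let $\xi\sim\mathcal N(0,\mathrm{Id})$. Put $Y_\beta=\sum_k\xi_k(x^{(k)})^\beta e^{\mathrm i\omega_H\cdot x_H^{(k)}}$. Cauchy–Schwarz and the moment computation of the previous proof, done conditionally on $(t,\omega_H)$, give
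$$\Big|\sum_k\xi_kh_2(x^{(k)})\Big|^2\le C\|h\|_a^2\,\tau\,\max_\beta\mathbb E_{t,\omega}\big[(1+t)^p|Y_\beta|^2\big].$$
The last expectation is a nonnegative quadratic form in $\xi$ with trace at most $Cn$. Its entries are Hölder continuous in $a_H$, because $p<\nu$. A union bound over $\beta$, $H$ and a polynomially fine grid of $a_H$ shows that its supremum has mean at most $Cn\log(nD)$. Hence
$$\mathbb E_\xi\sup_{\mathcal H}\sum_k\xi_kh_2(x^{(k)})\le Cn^{1+(\kappa-\kappa_0+2\varepsilon)/2}=o(n).$$
By Sudakov's inequality [19], $\mathcal H$ has empirical $L^2$ entropy $o(n)$ at every fixed scale.

There are at most $(nD)^q=e^{o(n)}$ grids. For each grid, $h_1$ lies in a vector space of dimension $o(n)$. So for fixed $h_2$, the functions $h_1+h_2-f$, truncated to $[-1,1]$, also have entropy $o(n)$ at every fixed scale [18, Section 2.6].

The class of losses $\min(1,|h_1+h_2-f|)$ therefore has empirical entropy $o(n)$, uniformly in the design. Symmetrization and Hoeffding's inequality give a uniform law of large numbers for this class. The empirical loss of our approximation of $m_a$ is $o(1)$, so $R(a)=o(1)$. ■

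### Proofs of the theorems.

**Theorem 3.2.** i) We may assume $3/2<\gamma<\gamma^\star$. By (4.1) and Proposition 4.3, for each $\varepsilon>0$, w.h.p. no maximizer has $B\le n^{-\varepsilon}$. Thus $B\ge n^{-o(1)}$, and Propositions 4.2 iii) and 4.5 i) apply.

iii) We claim that $\min J=n^{3-2\max(\gamma,\gamma^\star)+o(1)}$. Propositions 4.1 and 4.4 give the upper bound. For the lower bound, use Proposition 4.2 ii) when $B>n^{-\varepsilon}$, and Proposition 4.3 otherwise. The formula for the likelihood then follows from (2.1).

If $\gamma>\gamma^\star$, Propositions 4.4 and 4.2 ii) show that every maximizer has
$$B\le n^{-2(\gamma-\gamma^\star)+o(1)}.$$
The second part of Proposition 4.3 then excludes a support of size at most $\chi n$, for every $\chi<1$.

ii) The last bound on $B$ only needs $D\ge n^\gamma$. So Proposition 4.2 i) gives $R\ge c_*$. The likelihood comparison follows from Proposition 4.4, and from part iii) applied to the active columns alone. ■

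**Theorem 3.3.** Propositions 4.1 and 4.5 ii) give $R=o(1)$. Proposition 4.2 i) then gives $B>c_*$, and Proposition 4.2 iii) gives (3.1). ■

**Theorem 3.4.** Let $i\in S$. Oppenheim's inequality and Lemma 5.3 for the single column $i$ give $\lambda\ge a_i^\nu n^{-2\nu-o(1)}$. By Proposition 4.4, every maximizer has
$$Qa_i^\nu\le n^{3+2\nu-2\gamma+o(1)}\to0.$$
On each line parallel to axis $i$, the kernel is the univariate Matérn kernel, and the restriction of $m_a$ has norm at most $\sqrt Q$. So the proof of Proposition 4.2 i) applies. ■

### Auxiliary lemmas.

**Lemma 5.1.** *Let $h$ be a finite combination of translates of $k_a$. Let $r$ be the remainder of its Taylor expansion of degree $p$ at $x_0$. Then $|r(x)|\le C\|h\|_a|x-x_0|_a^\nu$, and*
$$|r(x)-r(x')|\le C\|h\|_a|x-x'|_a\max(|x-x_0|_a,|x'-x_0|_a)^{\nu-1}.$$

*Proof.* Put $u=|x-x_0|_a^2$. Given $t$, the variable $W=\omega\cdot(x-x_0)$ is $\mathcal N(0,2tu)$. The Taylor remainder of $e^{\mathrm iW}$ is at most $C\min(|W|^p,|W|^{p+1})$. By (2.2), its second moment is at most $Cu^\nu$.

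Its derivative in $x$ in a direction $v$ is at most $C|\omega\cdot v|\min(|W|^{p-1},|W|^p)$. The second moment of this bound is at most $C|v|_a^2u^{\nu-1}$. Apply Cauchy–Schwarz in the spectral representation, and integrate along $[x,x']$ for the second claim. ■

**Lemma 5.2.** *Let $i\in S$. Let $P$ be measurable on $\Omega$ and, for fixed values of the other variables, polynomial of degree at most $p$ in $x_i$. Then $\mathbb P(|f-P|(x)\le u)\le Cu^c$ for $x$ uniform, with constants independent of $P$.*

*Proof.* We may assume $u\le1$. Cut each line parallel to axis $i$ into $\lceil2/v\rceil$ equal intervals. The intervals on which $|\partial_i^{p+1}g|<v$ somewhere lie in $\{|\partial_i^{p+1}g|\le Cv\}$. By Assumption 1, this set has probability at most $Cv^{c_0}$.

On every other interval, $|\partial_i^{p+1}(f-P)|\ge v$. The sublevel set estimate [4] then bounds the length of $\{|f-P|\le u\}$ in that interval by $C(u/v)^{1/(p+1)}$. The total is at most $Cv^{c_0}+Cv^{-1}(u/v)^{1/(p+1)}$. Take $v=u^{1/(2p+4)}$. ■

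**Lemma 5.3.** *Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K_a$. Let $r_{(1)}\ge\dots\ge r_{(n)}$ be the ordered values of $r_k=\min(1,\min_{l\ne k}|x^{(k)}-x^{(l)}|_a^2)$. Then*
$$\lambda_k\ge c\,(r_{(k)}/\log n)^\nu.\tag{5.9}$$
*Fix $q$ and assume $\log D=o(n\log n)$. W.h.p., for all $a\ge0$ and all disjoint sets $I_1,\dots,I_q$ of positive mass,*
$$\sum_k\log_+(\Lambda/\lambda_k)=o(n\log n),\quad\text{where}\quad \Lambda=\min(1,\bar\alpha n^{-2/q})^\nu,\quad \bar\alpha=\prod_sa(I_s)^{1/q}.$$
*In particular, $\lambda(a)\ge\Lambda n^{-o(1)}$. For subsets of $S$, no condition on $D$ is needed.*

*Proof.* Restrict $\Gamma(ta)$ to the $k$ points with the largest values $r_l$. For $t\ge\log(2n)/r_{(k)}$, diagonal dominance shows that this submatrix is at least $\mathrm{Id}/2$. Integration in $t$ and eigenvalue interlacing give (5.9).

Up to a constant factor and an error $O(n\log\log n)$, it remains to bound
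$$F(a)=\sum_k\max_{l\ne k}\log_+\frac{\bar\alpha n^{-2/q}}{|x^{(k)}-x^{(l)}|_a^2}.$$
Removing the weights outside the sets $I_s$ can only increase $F$. For fixed masses $a(I_s)$, the function $F$ is convex. It is therefore largest when each mass sits on a single index $j_s$. In that case, the arithmetic–geometric mean inequality gives
$$F\le\frac2q\sum_k\max_{l\ne k}\log_+\frac1{n\pi_{kl}},\qquad \pi_{kl}=\prod_s|x_{j_s}^{(k)}-x_{j_s}^{(l)}|.$$

Given $x^{(l)}$, we have $\mathbb P(\pi_{kl}\le u)\le Cu(1+\log(1/u))^{q-1}$ for $u\le1$. So, given the earlier points, $\max(1,\max_{l<k}(n\pi_{kl})^{-1/2})$ has mean at most $C(\log n)^q$. The sum restricted to $l<k$ therefore exceeds $\varepsilon n\log n$ with probability at most $(C\log^qn)^nn^{-\varepsilon n/2}$. The sum restricted to $l>k$ is treated in reverse order. A union bound over the $D^q$ tuples of indices, or $d^q$ tuples for subsets of $S$, concludes the proof. ■

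The last lemma is a randomized form of matching pursuit. Columns are drawn by rejection sampling so that the residual follows a linear recursion, which keeps it spread over the coordinates.

**Lemma 5.4.** *Fix $q\ge2$ and $0<\vartheta<\gamma-1$. Let $\Pi$ be the orthogonal projection on a subspace $W\subset\mathbb R^n$ of dimension $w\ge n/q$, and let $u\in W$. Take $L=\lfloor n/q\rfloor$ pools, each of $\lfloor n^{\gamma-1}/2\rfloor$ vectors, all independent and uniform on $[-\sqrt3,\sqrt3]^n$. W.h.p., uniformly in $W$ and $u$, one can choose successively a vector $\zeta_j$ from each pool, and coefficients $c_j$, such that*
$$|c|\le n^{-1/2+o(1)}|u|,\qquad \Big|u-\Pi\sum_jc_j\zeta_j\Big|\le n^{-\vartheta L/w+o(1)}|u|.$$

*Proof.* We may assume $u\ne0$. Fix $\vartheta<\vartheta_1<\vartheta_2<\gamma-1$, and put $h=\vartheta\log n/w$. Define
$$v_0=\frac u{|u|\log n},\qquad v_{j+1}=\frac{v_j-2h\Pi\zeta_j}{1-h}.$$
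We choose the $\zeta_j$ so that, w.h.p., for all $j\le L$,
$$|v_j|^2\le2\vartheta_1\log n,\qquad \|v_j\|_\infty\le2/\log n.\tag{5.10}$$
This suffices. Indeed, $(1-h)^Lv_L=v_0-\sum_{j<L}2h(1-h)^j\Pi\zeta_j$, and we multiply this identity by $|u|\log n$.

Suppose that (5.10) holds at step $j$. Consider the density $\pi(z)=\prod_k(1+v_{jk}z_k)$ with respect to the uniform law. It has mean $v_j$ and covariance at most $\mathrm{Id}$. For fixed $s>0$, a second-order expansion gives
$$\mathbb E_\pi\pi^s\le\exp\big((1+o(1))s(1+s)|v_j|^2/2\big).$$
Taking $s$ small, we get $\mathbb P_\pi(\pi>n^{\vartheta_2})\le n^{-2c}$.

Accept each candidate $z$ with probability $n^{-\vartheta_2}\pi(z)\mathbf 1\{\pi(z)\le n^{\vartheta_2}\}$, and let $\zeta_j$ be the first one accepted. It exists except with probability $e^{-n^c}$. Its law is $\pi$ conditioned on $\{\pi\le n^{\vartheta_2}\}$, and this law is at most $2\pi$.

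Thus $\zeta_j=v_j+e_j+\xi_j$, where $|e_j|\le Cn^{-c}$ by Cauchy–Schwarz. The vector $\xi_j$ is conditionally centered and sub-Gaussian with an absolute constant. By concentration, $|\Pi\xi_j|^2\le(1+o(1))w$ except with probability $n^{-3}$.

Put $\varkappa=(1-2h)/(1-h)$ and $h'=2(1-\varkappa)$. Then $v_{j+1}=\varkappa v_j-h'\Pi(\xi_j+e_j)$. Hence, in Euclidean norm,
$$v_j=\varkappa^jv_0-Y_j+O(n^{-c}),\qquad Y_j=h'\sum_{l<j}\varkappa^{j-1-l}\Pi\xi_l .$$
Stop the process at the first violation of (5.10). By Azuma's inequality, w.h.p. $\|Y_j\|_\infty=O(\sqrt{h\log n})$ for all $j$ up to and including that time. Moreover,
$$|Y_j|^2=\sum_{l<j}\varkappa^{2(j-1-l)}\big(h'^2|\Pi\xi_l|^2+2\varkappa h'\langle Y_l,\xi_l\rangle\big).$$
The first terms sum to at most
$$(1+o(1))\frac{wh'^2}{1-\varkappa^2}=(2\vartheta+o(1))\log n.$$
Before the stopping time, $|Y_l|^2=O(\log n)$. So the second terms are martingale differences with total variance proxy $O(h\log n)$. By Azuma's inequality, w.h.p. their sum is $o(1)$ for every $j$. Therefore, w.h.p., (5.10) is never violated. ■

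## 6. Conclusion.

On a random design and under Assumption 1, the Matérn ARD likelihood weighs two explanations of the data. The true variables give a log-likelihood of about $(1/2+\nu/d)\,n\log n$. A linear fit on about $n$ inactive variables gives about $n\log(D/n)$. With a free variance, the larger of the two wins, which places the transition at $D=n^{3/2+\nu/d}$. The linear fit that we construct needs a diverging variance, and a bound on the variance makes a power of $\log D$ runs sufficient.

The results concern global maximizers, exact observations, a fixed $d$ and independent design points. They cover a first split made on a random initial design, but not the adaptive iterations of *Split-and-Doubt*. We have not shown that the exponent of Theorem 3.3 is optimal, and for product kernels we have proved only the failure. Functions that are polynomial of low degree in an active variable are excluded and may have a different threshold.
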